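# When does one new action guarantee coordination? A threshold between three and four actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One player in an $n\times n$ coordination game receives a new action, after which a chosen strict equilibrium is the only Nash equilibrium. For $n=2$, Castro showed that two-population replicator dynamics then converge to this equilibrium from every interior state. We determine for which $n$ this conclusion holds. It holds for $n=3$, where it no longer follows from dominance. It fails for every $n\ge4$, even if the equilibrium is payoff-dominant: given any compact set of interior states, there is an open set of such games in which all orbits from that set approach a heteroclinic cycle. Thus the basin of the unique equilibrium always has full volume when $n\le3$, and can have arbitrarily small volume when $n\ge4$.

## 1 Introduction

A coordination game offers several conventions, and learning may settle on any of them. The first three columns of Table 1 give an example with three strict equilibria. If the column player may also use the new action $N$, then $(3,C)$ is the only Nash equilibrium, pure or mixed. Will the players learn to play it?

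| | $P$ | $M$ | $C$ | $N$ |
|---|---|---|---|---|
| 1 | $1,\,-1$ | $-1,\,-3$ | $-3,\,-12$ | $-3,\,0$ |
| 2 | $0,\,-3$ | $0,\,-2$ | $0,\,-3$ | $0,\,0$ |
| 3 | $-2,\,2$ | $-1,\,3$ | $1,\,6$ | $1,\,0$ |

*Table 1. A $3\times3$ coordination game with a new action. The row player's payoff is listed first.*

Castro [4] studied this mechanism for $2\times2$ games. She gave inequalities on the new payoffs under which every interior orbit of the replicator dynamics converges to the desired equilibrium. These inequalities say exactly that the equilibrium is strict and unique (see Section 2). The static problem of making an equilibrium unique by adding actions is treated by von Schemde and von Stengel [16] and by Govindan, Laraki and Pahl [7].

Known convergence theorems do not settle the dynamic question for larger games. Fictitious play converges in nondegenerate $2\times3$ and $2\times n$ games [13, 1]. Berger [2] also covers ordinal potential games and quasi-supermodular games with three rows. Table 1 belongs to neither class, since rows $1,3$ and columns $P,N$ form a matching-pennies game. Hirota [8] gives certificates of convergence from particular initial states, and shows in [9] that the volume of the basin of a strict equilibrium can be noncomputable in games with three rows.

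Known counterexamples do not settle it either. The equilibrium in Shapley's game [15] is mixed. The closest negative results are Viossat's [17, 18]. He constructs symmetric $4\times4$ games whose unique equilibrium is strict and has an arbitrarily small basin under single-population dynamics; see [19] for larger games with a mixed equilibrium. His examples rest on an asymptotically stable Rock-Scissors-Paper cycle. No such trap exists in our setting, because alternating best replies lead from every pure profile to the equilibrium.

This article finds the exact range of Castro's conclusion. Suppose that one new action makes a strict equilibrium of an $n\times n$ coordination game the only Nash equilibrium.

- If $n\le3$, every interior orbit converges to it (Theorem 3.1). No genericity assumption is needed.
- If $n\ge4$, its basin can miss any prescribed compact set of interior states, for an open set of payoffs (Theorem 4.1).

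Both proofs use the relation between replicator dynamics and fictitious play due to Gaunersdorfer and Hofbauer [6] and Hofbauer, Sorin and Viossat [10]. Testing a cycle through the dominant eigenvalue of a return map is also an established method [3, 5, 14]. Our counterexample uses a dominated action to steer orbits; Kim and Wong [12] use dominated actions to change equilibrium selection in a stochastic model.

Section 2 sets up the game and the dynamics. Sections 3 and 4 prove the two theorems, and Section 5 concludes. Supporting calculations are in the appendices.

## 2 The extended coordination game

Players $A$ and $B$ have actions $A_1,\dots,A_n$ (rows) and $B_1,\dots,B_n$ (columns). The game is a *coordination game* if every $(A_i,B_i)$ is a strict Nash equilibrium. We call $(A_n,B_n)$ the *target*. Player $B$ receives a new column $N$, giving $n\times(n+1)$ payoff matrices $\mathbf a$ and $\mathbf b$. We say that $N$ *selects* the target if the target is a strict equilibrium of the extended game and there is no other Nash equilibrium.

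**Lemma 2.1.** *If $N$ selects the target, then $N$ is the only best reply to each $A_i$ with $i<n$, and $A_n$ is the only best reply to $N$.*

*Proof.* For $i<n$ the profile $(A_i,B_i)$ is no longer an equilibrium, so $N$ beats $B_i$ against $A_i$. Since $(A_i,N)$ is not an equilibrium either, $A_i$ is not a best reply to $N$. ∎

For $n=2$, Lemma 2.1 and strictness of the target give Assumption (A) of [4]. The quantity $Q$ of [4] is a positive multiple of the advantage of $B_1$ at the mixed strategy where $B_2$ and $N$ tie. So, given (A), the condition $Q<0$ says that $B_1$ is never a best reply. The first paragraph of the proof of Theorem 3.1 shows that this is equivalent to selection.

The replicator dynamics are
$$\dot x_i=x_i\big((\mathbf a y)_i-x\cdot \mathbf a y\big),\qquad \dot y_j=y_j\big((\mathbf b^{T}x)_j-y\cdot \mathbf b^{T}x\big).$$
In the interior we use the *scores* $U=\log x$ and $V=\log y$, each taken modulo constant vectors. Then
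$$\dot U=\mathbf a y,\qquad \dot V=\mathbf b^{T}x,\qquad x_i\propto e^{U_i},\qquad y_j\propto e^{V_j}.\tag{1}$$

### 2.1 Dynamics on long time scales

A *fictitious play path* with *prior* $(U_0,V_0)$ is a Lipschitz pair $(X,Y)$ on $[0,\infty)$ with $X(0)=0$ and $Y(0)=0$, with the following property. For almost every $t$, the derivatives $x=\dot X$ and $y=\dot Y$ are mixed strategies supported on the largest entries of
$$U=U_0+\mathbf aY\qquad\text{and}\qquad V=V_0+\mathbf b^{T}X,$$
respectively. An action with the largest score is called *best* at that time.

A Lipschitz function has zero derivative almost everywhere on a level set. Hence, at almost every time when two actions have equal scores, they also tie against the opponent's current mixture. Statements about $x$, $y$ and other derivatives are always meant almost everywhere.

The next lemma is a form of the correspondence in [10].

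**Lemma 2.2.** *Let $r_k\to\infty$. Let $(U^k,V^k)$ solve the integrated form of (1) with an additive error of size at most $1$, for payoff matrices converging to $(\mathbf a,\mathbf b)$. Suppose that $(U^k(0),V^k(0))/r_k\to(U_0,V_0)$. Then along a subsequence $(U^k(r_kt),V^k(r_kt))/r_k$ converges locally uniformly to the scores of a fictitious play path with this prior.*

*Proof.* The functions $r_k^{-1}\int_0^{r_kt}(x^k,y^k)$ are uniformly Lipschitz, so a subsequence converges locally uniformly to some $(X,Y)$. The rescaled scores converge with them. If an action is not best at time $t$ in the limit, then near time $r_kt$ its score trails by at least a positive constant times $r_k$. Its weight therefore tends to zero, and the limit does not use it near $t$. ∎

Call a path *stray* if its prior is zero and there is no time at which $A_n$ and $B_n$ are the only best actions.

**Lemma 2.3.** *Let $N$ select the target.*

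*(a) If there is no stray path, every interior orbit converges to the target.*

*(b) A path that eventually uses only the columns $B_n$ and $N$ is not stray.*

*Proof.* (a) Apply Lemma 2.2 to a single orbit. The limit has zero prior and is not stray, so the orbit comes arbitrarily close to the target. Being strict, the target is asymptotically stable.

(b) Row $A_n$ is the only best reply to both columns, so it is eventually the only best row. Then $X(t)/t\to A_n$, and $B_n$ is eventually the only best column. ∎

## 3 Coordination with at most three actions

For $n=3$ we number the rows $1,2,3$ and call the old columns $P,M,C$, as in Table 1. The original strict equilibria are $(1,P)$, $(2,M)$ and the target $(3,C)$. Writing $\succ$ for $B$'s preference, Lemma 2.1 gives
$$\text{row 1: } N\succ P\succ M,C;\qquad \text{row 2: } N\succ M\succ P,C;\qquad \text{row 3: } C\succ P,M,N.\tag{2}$$
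Let $E_{ik}$ be the closed edge of mixtures of rows $i$ and $k$. A column is *live* if it is a best reply to some mixed strategy.

**Theorem 3.1.** *Let $n\le3$. If $N$ selects the target, then every interior orbit of the replicator dynamics converges to the target. The converse holds if all equilibria of the extended game are quasi-strict, as they are for generic payoffs.*

The proof uses the following geometric lemma, established in Appendix A.

**Lemma 3.2.** *Let $n=3$, let $N$ select the target, and suppose that a stray path exists. After possibly exchanging $(1,P)$ with $(2,M)$, the following hold.*

*(G1) $P$ is live, and only $C$ and $N$ are best replies on $E_{23}$.*

*(G2) For $i=1,3$ there is a positive multiple $D_i(y)$ of $(\mathbf ay)_i-(\mathbf ay)_2$ such that $D_1+D_3<0$ at $P$ and at $N$. Along every stray path, the functions $u_i=D_i(Y)$ satisfy*
$$\dot u_1+\dot u_3<0,\qquad \dot u_1\le D_1(P),\qquad \dot u_1<0\ \text{ whenever $P$ is not best}.$$

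*Proof of Theorem 3.1.* Let $n=2$. Suppose $B_1$ is a best reply to some $x$. The mixed best replies along the segment from $x$ to $A_2$ form a connected set containing $B_1$ and $B_2$. One of them leaves $A$ indifferent, which gives a second equilibrium. So $B_1$ is never a best reply, and Lemma 2.3 applies.

Let $n=3$. We take a stray path and derive a contradiction. The function $L=-u_1-u_3$ increases strictly from $0$. For $t>0$, row $i\in\{1,3\}$ is therefore best exactly when $u_i\ge0$, and row 2 is best exactly when $u_1,u_3\le0$. In particular, $x\in E_{12}\cup E_{23}$. Choose $p,q$ with
$$0<D_1(P)<p<-D_3(P),\qquad 0<D_3(N)<q<-D_1(N).$$
Note also that $D_3(M)<0<D_3(C)$.

**Step 1. Row 1 is played at arbitrarily late times.** Otherwise $X(t)/t$ approaches $E_{23}$, and (G1) contradicts Lemma 2.3(b).

Consequently every maximal interval $(t_0,t_1)$ on which $u_1<0$ is bounded. Only rows 2 and 3 are played in it. By (G2), $P$ is best at $t_1$. Since $u_3(t_1)<0$, row 2 is played just before $t_1$.

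**Step 2. If $u_1(t)\ge0$, then $V_P\ge V_M,V_C$ at $t$, and either $P$ is best or $N$ is the only best column.** Consider the last time $s\le t$ at which $P$ is best; all columns are best at time $0$. If $s<t$, then $u_1$ decreases strictly on $(s,t)$, so it is positive there. Thus row 1 is played, and $P$ gains strictly on $M$ and $C$.

**Step 3. In an interval $(t_0,t_1)$ as in Step 1:**

1. *$C$ is not best while $u_3>0$.* Otherwise row 3 is played and $C$ immediately becomes the only best column, so the path is not stray.
2. *$C$ and $N$ are never both best.* By (G1) and the minimax theorem, a fixed mixture of $C$ and $N$ beats $P$ on all of $E_{23}$. If both were best, this mixture would be strictly ahead of $P$ at $t_1$.
3. *$C$ is never the only best column.* A maximal interval on which it is lies in $(t_0,t_1)$, by Step 2. There $u_3$ increases strictly and is nonpositive, so row 2 is played. At the left endpoint $C$ ties with some column, on which it gains in row 2. By (2), that column is $P$. Then $C\succ P$ in rows 2 and 3, so $P$ is not best at $t_1$.

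**Step 4. $M$ is never best in $(t_0,t_1)$.** Suppose that it is, and put $h=V_M-V_P$. We have $h(t_1)\le0$, and $h$ increases just before $t_1$. So there is a last time $t_*<t_1$ at which $M$ is best. As $h(t_*)\ge0$, it follows that $P\succ M$ in row 3.

Parametrize $E_{23}$ by the ratio $x_3/x_2$, and let $\kappa$ be the ratio at which $M$ and $P$ tie. On this edge, $\dot h$ is a positive multiple of $\kappa x_2-x_3$.

By (G1), $M$ is a best reply only to strategies that use row 1, in which $M$ is worse than $P$ and $N$. Removing row 1 from such a strategy gives a ratio $\kappa_0<\kappa$ at which $M$ beats both $P$ and $N$. By (G1), $C$ is the best reply there. Since $N$ beats every other column at ratio $0$, we obtain three facts.

- $N$ is a best reply on $E_{23}$ only at ratios below $\kappa$.
- At all ratios $\ge\kappa$, including row 3 itself, $N$ is strictly the worst column.
- At every ratio $M$ beats $P$ or $N$. So $M$ beats a fixed mixture of them on all of $E_{23}$.

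By the third fact, $P$ and $N$ are never both best in $(t_*,t_1]$. By Step 3 and the choice of $t_*$, one of them is best at each such time. Connectedness shows that $P$ is best throughout $[t_*,t_1]$, so $h(t_*)=0$.

*Forward from $t_*$.* While $u_3>0$, only $P$ is played and $\dot u_3<-p$. So $u_3>0$ holds only on an initial interval, of length $\tau_3\le u_3(t_*)^+/p$.

After that interval $\dot h>0$. This is clear where $u_3<0$. Where $u_3=0$ we have $\dot u_3=0$, so $C$ is in use and ties with $P$ against $x\in E_{23}$. Then $N$ is the best reply to $x$, whose ratio is therefore below $\kappa$.

Since $h(t_1)\le0$, we must have $u_3(t_*)>0$. From the last zero of $u_3$ until $t_1$, row 2 is played and $u_1$ rises from at most $-L(t_*)$ to $0$. This takes a time $\tau_2>L(t_*)/p$. Now $h(t_1)\le0$ gives $\tau_3\ge\kappa\tau_2$, and hence
$$u_3(t_*)>\kappa L(t_*).\tag{3}$$

*Backward from $t_*$.* Let $t'$ be the last zero of $u_3$ before $t_*$. On $(t',t_*)$ row 3 is played and $C$ is not, so only $N$ can raise $u_3$. Since $N$ is the worst column in row 3, it is the only best column on an interval $[t',t'+\tau_3')$ with $\tau_3'>0$, and is not played between $t'+\tau_3'$ and $t_*$. Thus $t'>t_0$ and $u_3(t_*)<q\tau_3'$.

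Let $t''\ge t_0$ be the smallest time such that $N$ is the only best column on $(t'',t']$, and put $\tau_2'=t'-t''$. On $(t'',t')$ we have $u_3<0$, so row 2 is played, and $\dot u_1<-q$. Hence $L(t_*)>-u_1(t')>q\tau_2'$. With (3), this gives $\tau_3'>\kappa\tau_2'$.

The increment of $X$ over $[t'',t'+\tau_3']$ therefore has ratio above $\kappa$. Every other column gains on $N$ over this interval, yet $N$ is still best at its end. So $N$ was the only best column at $t''$, which forces $t''=t_0$. By Step 2, $h(t'')\le0$. But $h$ has a negative increment over this interval and decreases afterwards until $t_*$. This contradicts $h(t_*)=0$.

**Step 5. A Lyapunov function.** By Steps 2–4, at every time either $P$ is best or $N$ is the only best column. Put $v=V_N-V_P$. Then
$$\dot v=s_1x_1+s_2x_2-s_3x_3,$$
where $s_1,s_2>0$ by (2), and $s_3>0$ because $P$ is live. With $z^\pm=\max(\pm z,0)$, define
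$$H=s_1u_1^+-s_2u_1^-+(s_2+s_3)u_3^++p\,v^-+q\,v^+.$$
The derivative of $u_i^+$ is $x_i\dot u_i$, and that of $-u_1^-$ is $(x_2+x_3)\dot u_1$. Let $k=q$ where $v>0$, and $k=-p$ elsewhere. Using $\dot u_1+\dot u_3<0$,
$$
\begin{aligned}
\dot H&=(s_1x_1+s_2x_2)\dot u_1+s_3x_3\dot u_3+s_2x_3(\dot u_1+\dot u_3)+k\dot v\\
&\le(\dot v)^+(\dot u_1+k)+(\dot v)^-(\dot u_3-k).
\end{aligned}
$$
We check that the last expression is negative wherever $\dot v\ne0$. Almost everywhere on that set, $v\neq0$.

- If $v>0$, then $y=N$, and both $\dot u_1+q$ and $\dot u_3-q$ are negative.
- If $v<0$ and $y=P$, then both $\dot u_1-p$ and $\dot u_3+p$ are negative.
- If $v<0$ and $y\ne P$, then $P$ is tied with $M$ or $C$. Since $\dot u_1-p<0$, it suffices to show $\dot v>0$. This is automatic when $x\in E_{12}$. Otherwise $u_1<0$, so the tie is with $C$ by Step 4. Then $P$ and $C$ tie against $x\in E_{23}$, and (G1) makes $N$ the best reply to $x$. Again $\dot v>0$.

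So $H$ is nonincreasing, and it decreases strictly whenever row 1 is played, since then $\dot v>0$. As $H(0)=0$, eventually $H<0$. This forces $u_1<0$ from then on, contradicting Step 1. Lemma 2.3(a) now gives convergence.

For the converse, a limit of interior orbits is an equilibrium, and a pure quasi-strict equilibrium is strict. At any other quasi-strict equilibrium, the eigenvalues associated with unused actions are negative. Its stable manifold is therefore transverse to its face and contains an interior orbit, which does not converge to the target. ∎

### 3.1 Illustrative examples

**The game of Table 1.** An equilibrium must use row 3, because otherwise $B$ plays $N$ and row 3 is the only best reply. Row 2 strictly dominates the average of rows 1 and 3, so row 1 is unused. On $E_{23}$ the mixture $\frac35C+\frac25N$ beats both $P$ and $M$. Only $(3,C)$ remains, and Theorem 3.1 applies.

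No action in this game is strictly dominated. In particular, $M$ and $P$ are the best replies on $E_{13}$ at $x_1/x_3=2/5$ and $x_1/x_3=1$. So, unlike the case $n=2$, the theorem is not a consequence of dominance.

**Bandwagon games.** A coordination game has the total bandwagon property [11] if, for both players, every pure best reply to a mixed strategy has its index in the support of that strategy. Games with positive diagonal and zero off-diagonal payoffs are examples. For these games, selection implies convergence for every $n$.

To see this, fix $j<n$ and let $R_j$ be the polytope on which $B_j$ is a best reply among the old columns. At a vertex $x$ of $R_j$ there are at least as many best replies as rows in the support $I$ of $x$. So the best replies are exactly the columns indexed by $I$.

The Knaster–Kuratowski–Mazurkiewicz lemma gives a $y$ supported in $I$ to which all rows of $I$ are best replies. Then $(x,y)$ is an equilibrium of the original game other than the target, so $N$ beats $B_j$ at $x$. Hence $N$ beats $B_j$ on all of $R_j$. Thus $B_j$ is never a best reply in the extended game, and Lemma 2.3 applies.

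## 4 Loss of coordination with four or more actions

Consider the game of Table 2, with $\varepsilon>0$ small and $K$ large. The target is $(3,C)$.

| | $P$ | $W$ | $M$ | $C$ | $N$ |
|---|---|---|---|---|---|
| 0 | $16,\,1$ | $-100K,\,-1$ | $-2,\,0$ | $-20,\,-1$ | $-20,\,2$ |
| 1 | $15,\,-1$ | $0,\,\varepsilon$ | $-1,\,0$ | $-20,\,-8$ | $-20,\,2\varepsilon$ |
| 2 | $0,\,-\varepsilon$ | $-100K,\,-1$ | $0,\,0$ | $0,\,-1$ | $0,\,1$ |
| 3 | $-18,\,1$ | $-208K,\,-2$ | $-\varepsilon,\,0$ | $19,\,6$ | $18,\,-1$ |

*Table 2. A $4\times4$ coordination game with a new action.*

For $n>4$, add a row $k$ and a column $W_k$ for each $k=4,\dots,n-1$. In the columns of Table 2, row $k$ copies row 0 with $A$'s payoff lowered by $1$. Column $W_k$ pays $(1,\frac32)$ in row $k$ and $(0,-9)$ in every other row.

Each step of the following sequence is a profitable deviation, so the corresponding edges form a heteroclinic cycle $\Gamma$:
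$$(1,P)\to(1,M)\to(2,M)\to(2,N)\to(3,N)\to(3,M)\to(3,P)\to(2,P)\to(1,P).$$

**Theorem 4.1.** *Let $n\ge4$, and let $S$ be a compact set of interior states. There is a nonempty open set of $n\times(n+1)$ games such that:*

*(a) the first $n$ columns form a coordination game, and the target gives both players their highest payoff;*

*(b) the new action selects the target;*

*(c) every replicator orbit starting in $S$ has $\omega$-limit set $\Gamma$.*

*In particular, the basin of the target can have arbitrarily small volume.*

Along these orbits, $B$'s target action dies out, while the weight of the new action returns arbitrarily close to $1$ infinitely often.

Call the game without $W$ and the $W_k$ the *reduced game*. It does not depend on $K$. Let $\Sigma$ be the hyperplane $U_1=U_2$ in its score space. Let $w$ be the limit of $A$'s payoff column against $W$ divided by $K$, so that $w=(-100,0,-100,-208)$ when $n=4$.

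Call a segment of a path *regular* if at most one player has a tie for best action at any time, and each tie involves two actions and is crossed at nonzero speed. A regular segment is the only continuation of its initial scores: during a tie, the opponent's action is fixed and breaks the tie. The next lemma is proved in Appendix B.

**Lemma 4.2.** *There is a cone $\mathcal T=\{\lambda(\zeta^*+\eta):\lambda>0,\ \|\eta\|\le d\}$ in $\Sigma$, where $\eta$ ranges over a complement of $\zeta^*$, with the following properties for all small $\varepsilon>0$.*

*(i) The path of the reduced game with any prior in $\mathcal T$ goes regularly once around $\Gamma$. It returns to the interior of $\mathcal T$ with $\lambda$ multiplied by more than $5/2$.*

*(ii) The path with prior $(w,0)$ is unique, is regular for $t>0$ until it reaches the interior of $\mathcal T$, and does so in finite time.*

*Both properties persist under small changes of the payoffs and of $w$.*

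*Proof of Theorem 4.1.* Part (a) can be read from the table. The original strict equilibria are $(0,P)$, $(1,W)$, $(2,M)$, $(3,C)$ and the $(k,W_k)$.

For (b), the columns $W$ and $W_k$ are strictly dominated by $N$. Once they are deleted, the added rows are strictly dominated by row 0. In the remaining game an equilibrium must use row 3, since otherwise $B$ plays $N$. Row 2 strictly dominates both the average of rows 0 and 3 and the average of rows 1 and 3. So rows 0 and 1 are unused. Against rows 2 and 3, the mixture $\frac23N+\frac13C$ pays $B$ the amounts $\frac13$ and $\frac43$, and so beats $P$ and $M$. Hence $A$ plays 3 and $B$ plays $C$. Every inequality used for (a) and (b) is strict.

For (c), fix $\varepsilon$ as in Lemma 4.2. Let $w$, and all payoffs other than $A$'s payoffs against $W$, vary in a small compact neighbourhood. Take $A$'s column against $W$ to be $Kw$. For each $K$, this set of games has nonempty interior. All estimates below are uniform over this neighbourhood and over $S$.

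*The dominated columns.* Player $B$'s payoffs do not depend on $K$. Strict dominance therefore bounds the total weight of $W$ and the $W_k$ by $c_1e^{-c_2t}$, with positive constants independent of $K$. The derivative of $\log y_W$ is also bounded independently of $K$. Hence
$$\rho=\int_0^\infty y_W\,dt$$
lies between two positive constants.

Put $r=K\rho$. At time $\sqrt K$, the scores of the reduced game equal $r\big((w,0)+o(1)\big)$ as $K\to\infty$. The total later effect of the dominated columns on these scores is $O(Ke^{-c_2\sqrt K})$. For large $K$, the orbit from time $\sqrt K$ onward thus solves (1) for the reduced game with error at most $1$.

*Entering the cone.* By Lemma 2.2, the scores rescaled by $r$ converge to the unique path of Lemma 4.2(ii). That path crosses $\Sigma$ transversally in the interior of $\mathcal T$. So for large $K$, every orbit from $S$ meets $\mathcal T$ after time $\sqrt K$, with $\lambda$ of order $K$.

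*Staying in the cone.* There is a $\lambda_0$, independent of $K$, such that a solution with error at most $1$ that meets $\mathcal T$ at $\lambda\ge\lambda_0$ returns to $\mathcal T$ with $\lambda$ at least doubled. Otherwise, take counterexamples with $\lambda\to\infty$ and rescale each by its $\lambda$. By Lemma 2.2, a subsequence converges to a path of Lemma 4.2(i). That path crosses $\Sigma$ in the interior of $\mathcal T$, with $\lambda$ multiplied by more than $5/2$, a contradiction.

For large $K$, every orbit from $S$ therefore returns to $\mathcal T$ infinitely often, with $\lambda\to\infty$. The same compactness argument shows that its rescaled rounds become uniformly close to paths of Lemma 4.2(i). On those paths, the actions within a fixed margin of the best scores always belong to a single edge of $\Gamma$. So the orbit approaches $\Gamma$ and traverses each of its edges in every round. ∎

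Keeping only rows $1,2,3$ and columns $P,M,C,N$ of Table 2 gives a $3\times4$ game whose unique equilibrium is strict. The trapping argument still applies to it, so an open set of its orbits approaches $\Gamma$. Theorem 3.1 therefore depends on the coordination structure and not only on the size of the game.

## 5 Concluding remarks

For coordination games with at most three actions, a planner who introduces one new action only needs to check that the desired equilibrium is strict and unique. With four or more actions this check gives no positive lower bound on the volume of the basin, even for a payoff-dominant target.

A successful new action still exists for every $n$. Let $N$ pay $B$ slightly less than the target against $A_n$, and more than any old column against the other rows. Let $A_n$ be the only best reply to $N$. The game is then dominance solvable, as in the two-sided construction of [7]. What fails from $n=4$ onward is the use of uniqueness as a test of a given new action.

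We do not know the corresponding threshold when the original game is required to be symmetric or to have common payoffs.

## Appendix A. Best replies in the $3\times4$ game

We prove Lemma 3.2. Represent $\mathbf ay$ modulo constants by a point $d(y)$ of the plane, linearly in $y$. Choose the representation so that rows $3$, $2$, $1$ are best replies in the sectors with angles
$$[-\tfrac\pi3,\tfrac\pi3],\qquad[\tfrac\pi3,\pi],\qquad[\pi,\tfrac{5\pi}3],$$
respectively. If $y$ is a best reply to some $x$, then $d(y)\ne0$, since otherwise $(x,y)$ is a non-strict equilibrium. Call two columns *adjacent* if they are best replies to the same $x$.

**Choice of angles.** The live columns $j$ can be given real arguments $\theta_j$ of $d(j)$ such that $|\theta_j-\theta_k|<\pi$ whenever $j$ and $k$ are adjacent.

To see this, let $R_j$ be the closed convex set on which $j$ is a best reply. For small $\delta$, the sets $R_j$ within distance $\delta$ of any given $x$ have a common point. The corresponding vectors $d(j)$ then lie in an open half-plane, together with
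$$g(x)=\sum_j\big(\delta-\operatorname{dist}(x,R_j)\big)^+d(j).$$
So $g$ never vanishes and has a continuous argument $\vartheta$ on the simplex. On the connected set $R_j$, the vector $g$ never points opposite to $d(j)$. Hence one argument $\theta_j$ satisfies $|\vartheta-\theta_j|<\pi$ on all of $R_j$. At a point of $R_j\cap R_k$, the common half-plane gives $|\theta_j-\theta_k|<\pi$.

A mixed best reply has an argument between those of the columns it uses. Normalize $\theta_C\in(-\frac\pi3,\frac\pi3)$.

Along $E_{23}$, the arguments of mixed best replies form a connected set. This set avoids $\frac\pi3+2\pi\mathbb Z$, because such an angle would give a non-strict equilibrium. The same reasoning applies to $E_{13}$ and $-\frac\pi3+2\pi\mathbb Z$. Thus
$$\theta_j\in(-\tfrac{5\pi}3,\tfrac\pi3)\ \text{ for best replies on }E_{23},\qquad \theta_j\in(-\tfrac\pi3,\tfrac{5\pi}3)\ \text{ for best replies on }E_{13}.\tag{4}$$
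In particular, $\theta_N\in(-\frac\pi3,\frac\pi3)$.

If $P$ is live, it is adjacent to $N$: move from a point of $R_P$ towards row 1 and use (2). The same holds for $M$, using row 2. So, when these columns are live,
$$\theta_P\in(-\pi,-\tfrac\pi3)\cup(\pi,\tfrac{4\pi}3),\qquad \theta_M\in(\tfrac\pi3,\pi)\cup(-\tfrac{4\pi}3,-\pi).$$

**Case 1: $P$ is not a best reply on $E_{13}$, and $M$ is not a best reply on $E_{23}$.** We show that no stray path exists.

Suppose first that only $C$ and $N$ are best replies on both edges. Join the two points of these edges at which $C$ and $N$ tie. This cuts the simplex into two polygons. At the vertices of one, $C$ beats $P$ and $M$; at the vertices of the other, $N$ does. So neither $P$ nor $M$ is live, and Lemma 2.3(b) applies.

Otherwise we may assume by symmetry that $P$ is a best reply somewhere on $E_{23}$. By (2), $P\succ M,N$ in row 3. So $P$ is adjacent to $C$, and only $C$ and $N$ are best replies on $E_{13}$.

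Moreover, $M$ is not live. If it were, removing row 1 from a point of $R_M$ would give a point of $E_{23}$ where $M\succeq P,N$. Move towards row 2 until $M\sim N\succeq P$. At this point $C\succ P$, because $M$ is not a best reply. Then $C$ beats $P$ from this point to row 3, and $N$ beats $P$ on the rest of the edge. This contradicts the choice of $P$.

The live columns $P,C,N$ are thus pairwise adjacent, and by (4) their angles lie in $(-\pi,\frac\pi3)$. Row 2 is therefore not a best reply to any mixture of them. A path with zero prior has $X(t)/t\in E_{13}$, uses only $C$ and $N$, and is not stray.

**Case 2: after the exchange if necessary, $P$ is a best reply somewhere on $E_{13}$.** By (4), $\theta_P\in(\pi,\frac{4\pi}3)$, so $\theta_N>\theta_P-\pi>0$. If $M$ is live, this forces $\theta_M\in(\frac\pi3,\pi)$. By (4) again, neither $P$ nor $M$ is a best reply on $E_{23}$. This proves (G1).

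Row 2 beats row 1 at angles in $(0,\pi)$, and beats row 3 at angles in $(\frac\pi3,\frac{4\pi}3)$. So for any $\varphi\in(0,\frac\pi3)$ we can scale $D_1$ and $D_3$ to make $D_1+D_3<0$ at all angles in $(\varphi,\varphi+\pi)$. Choose $\theta_P-\pi<\varphi<\theta_N$. Then $D_1+D_3<0$ at $P$, $M$ and $N$, and $D_1<0$ at $M$ and $N$. This gives the inequalities of (G2) whenever $C$ is not best.

If $C$ is adjacent to $P$, we can also arrange $\varphi<\theta_C$, and (G2) follows.

Suppose that $C$ is not adjacent to $P$. Move along $E_{13}$ from a point of $R_P$ towards row 3. Since $P\succ N$ in row 3, the column $M$ must be a best reply before $C$ takes over. Hence $M\succ C$ in row 1. So both $M$ and $N$ beat $C$ on all of $E_{12}$.

On a stray path, $C$ is never the only best column. Indeed, on a maximal interval where it is, row 3 gains on both other rows. So row 3 is never best there, or the path would not be stray. Then $C$ loses to $M$ and $N$ throughout the interval, although it is tied with one of them at the start. This is impossible.

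Thus, whenever $C$ is best, it is tied with $M$ or $N$. Almost everywhere this tie also holds against $x$, which forces $0<x_3<1$. So row 3 is tied with another row, and almost everywhere this tie also holds against $y$. Now $y$ is a mixed best reply supported on $\{C,M,N\}$, so its angle lies in $(-\frac\pi3,\pi)$. The only angles in that range at which row 3 ties with another row are $\frac\pi3$ and $\frac{2\pi}3$. At both, $\dot u_1<0$ and $\dot u_3\le0$. This completes (G2). ∎

## Appendix B. The return map

We prove Lemma 4.2, computing first at $\varepsilon=0$. Put
$$f_1=U_1-U_2,\qquad f_3=\tfrac1{18}(U_3-U_2),\qquad g_P=V_P-V_M,\qquad g_N=V_N-V_M.$$
While only rows $1,2,3$ and columns $P,M,N$ are used,
$$\dot f_1=15y_P-y_M-20y_N,\qquad \dot f_3=y_N-y_P,\qquad \dot g_P=x_3-x_1,\qquad \dot g_N=x_2-x_3.$$

Start from $(f_1,f_3,g_P,g_N)=(0,-\alpha,\beta,-\gamma)$. Write $\delta=\alpha+\beta$ and $\alpha'=(\gamma+24\delta+15\beta)/15$. Table 3 lists the state at the end of each stage. It describes a regular round provided $\alpha,\beta,\gamma>0$ and $\delta,\alpha'<15\beta$.

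| profile | duration | $f_1$ | $f_3$ | $g_P$ | $g_N$ |
|---|---|---|---|---|---|
| $(1,P)$ | $\beta$ | $15\beta$ | $-\delta$ | $0$ | $-\gamma$ |
| $(1,M)$ | $15\beta$ | $0$ | $-\delta$ | $-15\beta$ | $-\gamma$ |
| $(2,M)$ | $\gamma$ | $-\gamma$ | $-\delta$ | $-15\beta$ | $0$ |
| $(2,N)$ | $\delta$ | $-\gamma-20\delta$ | $0$ | $-15\beta$ | $\delta$ |
| $(3,N)$ | $\delta$ | $-\gamma-40\delta$ | $\delta$ | $\delta-15\beta$ | $0$ |
| $(3,M)$ | $15\beta-\delta$ | $-\gamma-39\delta-15\beta$ | $\delta$ | $0$ | $\delta-15\beta$ |
| $(3,P)$ | $\delta$ | $-15\alpha'$ | $0$ | $\delta$ | $-15\beta$ |
| $(2,P)$ | $\alpha'$ | $0$ | $-\alpha'$ | $\delta$ | $\alpha'-15\beta$ |

*Table 3. One round of fictitious play.*

In the coordinates $(\alpha,\beta,\sigma)$, with $\sigma=\alpha+\gamma$, the return map is
$$R_0=\begin{pmatrix}23/15&39/15&1/15\\1&1&0\\0&15&0\end{pmatrix},\qquad R_0\begin{pmatrix}2\\1\\5\end{pmatrix}=3\begin{pmatrix}2\\1\\5\end{pmatrix}.$$
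The matrix is nonnegative and primitive. By the Perron–Frobenius theorem, its eigenvalue $3$ is simple and strictly dominant. Nonnegativity also shows that the bounds
$$c\,(2,1,5)\le(\alpha,\beta,\sigma)\le1.1\,c\,(2,1,5)\tag{5}$$
are reproduced after one round, with $c$ replaced by $3c$. These bounds imply the conditions for Table 3.

**The path with prior $(w,0)$.** It starts at $(f_1,f_3,g_P,g_N)=(100,-6,0,0)$, with row 1 strictly best. For $\varepsilon>0$, column $N$ immediately becomes the only best column. In the limit $\varepsilon\to0$, the path plays
$$(1,N),\ (2,N),\ (3,N),\ (3,M),\ (3,P),\ (2,P)$$
for times $5,\,1,\,1,\,4,\,1,\,\frac{29}{15}$. It arrives at $(\alpha,\beta,\sigma)=(\frac{29}{15},1,5)$, which satisfies (5) with $c=\frac{29}{30}$. It then follows Table 3 forever, provided the other actions never become best.

**The other actions.** Along these itineraries, the derivative of $U_0-U_1$ is $y_P-y_M$, and the added rows lose to row 0 at rate $1$. The derivative of $V_C-V_M$ is $-8x_1-x_2+6x_3$.

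In a round satisfying (5), $M$ is played for at least $15c$ before the next stretch of $P$, which lasts $2\delta+\alpha'\le13.2c$. Likewise, row 1 is played for $16\beta$ before row 3 is played for $16\beta+\alpha<\frac65\cdot16\beta$. In the initial segment the corresponding pairs of times are $4$ and $\frac{59}{15}$, and $5$ and $6$.

It follows that row 0, the added rows and $C$ stay strictly behind along the path with prior $(w,0)$, for $t>0$. They also stay strictly behind along the self-similar path with zero prior that consists of the rounds $3^m(2,1,5)$, $m\in\mathbb Z$.

**The cone.** Let $\zeta^*\in\Sigma$ be the score vector of the self-similar path at the start of round $m=0$. The full return map $R$ on $\Sigma$ is linear and block triangular. Its diagonal blocks are $R_0$ and the identity, the latter on the scores of the unused actions. Hence $R\zeta^*=3\zeta^*$, and on an invariant complement there is a norm for which $\|R\|<3$.

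Define $\mathcal T$ using this complement and a small $d>0$. Every prior in $\mathcal T$ then gives a regular round, and $R$ maps $\mathcal T$ into its interior while tripling $\lambda$. The returns of the path with prior $(w,0)$ converge in direction to $\zeta^*$, so one of them lies in the interior of $\mathcal T$.

It remains to pass to $\varepsilon>0$. The only comparison above that is not strict at $\varepsilon=0$ is the tie between $M$ and $N$ during the initial stage $(1,N)$, and $\varepsilon>0$ resolves it in favour of $N$. All durations and end points depend continuously on the payoffs and on $w$. Both (i) and (ii) involve finitely many stages, starting from a compact set of priors up to scaling. They therefore hold for all small $\varepsilon>0$, and on a neighbourhood of each such game. ∎
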